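\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Displacement of Converged SGD: Attainable Curves, Negative Curvature, and a Sharp Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained by stochastic gradient descent (SGD) keeps moving after its loss has levelled off, and its squared displacement can grow faster than linearly in the number of steps.
We ask which displacement curves are possible.
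We consider SGD with learning rate $\eta$, momentum $\beta$, and arbitrary unbiased gradient noise of finite variance, on losses whose curvature is at least $-\eps$, in unrestricted dimension.
We prove that a nondecreasing sequence is a pointwise limit of mean squared displacement curves of stationary runs exactly when it is a variogram satisfying one linear difference inequality.
We then show that over long times at constant loss, the mean squared displacement is at most an explicit fraction of that of straight-line motion at the same instantaneous speed.
The fraction is optimal whenever $2(1-\beta)/(\eta\eps)$ is an integer, and it is asymptotic to $\frac32\frac{1+\beta}{(1-\beta)^2}\eta\eps$ as $\eta\to0$.
Gradient noise can approach this asymptotic value on training losses whose sharpness stays bounded as $\eta\to0$.
In the same limit, a power law with exponent $c\in(1,2]$ that overtakes free diffusion at rescaled time $t_\times$ is possible if and only if $c\le1+\eps t_\times$.
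\end{abstract}

\section{Introduction}

The parameters of a trained network do not come to rest.
\citet{kunin} resumed the training of ImageNet models and found that the length of a single step stays nearly constant, while the squared distance from the starting point grows like a power of the number of steps.
The exponent changes with the hyperparameters.
They interpreted this with a stationary Ornstein--Uhlenbeck model on a convex quadratic loss, and noted two loose ends: their formula for the displacement does not reveal the exponent, and real Hessians have negative eigenvalues, which the model excludes.

We show that these two points are connected.
Rather than choosing a model and computing its displacement, we determine what can be produced by any loss and any unbiased noise, given a lower bound on the curvature.
Negative curvature turns out to set the rate of long-range transport at constant loss.
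We proceed in the following steps:
\begin{enumerate}
\item We state the question (section~\ref{sec:question}) and describe the work on which we draw (section~\ref{sec:related}).
\item We bound the global displacement by the local one. On a convex loss, no stationary run outruns a free particle with the same speed (section~\ref{sec:envelope}).
\item We prove a converse, which characterizes all nondecreasing limits of stationary displacement curves (section~\ref{sec:curves}).
\item We derive a limit on ballistic transport that needs no stationarity, and show that its constant is exact when $2(1-\beta)/(\eta\eps)$ is an integer (section~\ref{sec:speed}).
\item We prove that the characterization and the optimality persist as $\eta\to0$ on losses of bounded sharpness, with dimension growing as $1/\eta$ (section~\ref{sec:small}).
\item We deduce when the diffusion exponent can exceed one on quadratic, convex, and nonconvex losses (section~\ref{sec:exponent}).
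\end{enumerate}

\section{Local and Global Displacement at the End of Training}
\label{sec:question}

Let $\Ls:\R^m\to\R$ be a continuously differentiable training loss, with any weight decay included.
Following \citet{kunin}, define the local and global displacements of the parameters by
\[
\delta_k=\theta_k-\theta_{k-1},\qquad \Delta_k=\theta_k-\theta_0 .
\]
With learning rate $\eta>0$, momentum $\beta\in[0,1)$, and batch gradient $\hat g_k$, SGD is the recursion
\begin{equation}
\label{eq:sgd}
\delta_{k+1}=\beta\delta_k-\eta\hat g_k .
\end{equation}
We call $M_k=\E\|\Delta_k\|^2$ the \emph{displacement curve} of the run.
A run is \emph{stationary} if $(\theta_k)_{k\in\Z}$ is a stationary process.
In that case $M$ is an even sequence and $M_1=\E\|\delta_k\|^2$ for every $k$.

Anomalous diffusion means that $M_k\propto k^c$ with $c\ne1$.
A stationary run has bounded displacement, so such a law can hold only on a finite window.
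To allow arbitrarily long windows we study pointwise limits of displacement curves.
The triangle inequality gives $M_k\le k^2M_1$, the curve of motion along a straight line, but it makes no use of the fact that the mean force is a gradient.
\emph{Which displacement curves can SGD produce, and how close to a straight line can it travel without lowering the loss?}

\section{Related Work}
\label{sec:related}

\textbf{Anomalous diffusion.}
\citet{baity}, \citet{chen}, and \citet{kunin} measured displacement curves of deep networks.
Models of this motion include rough landscapes \citep{chen}, superposed damped oscillators \citep{kunin}, fractional Fokker--Planck equations \citep{hennick}, and fluctuating landscapes near critical points \citep{ignashin}.
Each studies a particular mechanism, whereas we determine the range of possible behavior.

\textbf{Stationary identities and distance bounds.}
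\citet{yaida} derived exact relations between observables of SGD from stationarity alone.
Our starting identity is a two-time relation of this kind, obtained by using an earlier iterate as the comparison point, as in \citet{shamir}.
For reversible chains in Euclidean space, $M_k\le kM_1$ is the Markov type inequality of \citet{ball}. SGD is generally not reversible \citep{chaudhari}.
On weakly convex losses, \citet{davis} and \citet{mai} bound the squared gradient of the Moreau envelope, with a noise floor proportional to $\eta\eps$.
The same product appears in our speed limit. Our concern is its exact constant and its attainment.

\textbf{Cycles and interpolation.}
Bounding an algorithm by a weighted sum of convexity inequalities, and proving optimality by interpolation, is the method of \citet{drori} and \citet{taylor}.
Shift-invariant weights are the multipliers of \citet{zames}.
Closest to section~\ref{sec:curves} are \citet{kharitenko}, who prove that the multiplier test is exact in high dimension, and \citet{goujaud}, who describe cycles of the deterministic heavy-ball method through circulant Gram matrices; see also \citet{fotopoulos}.
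We use their method of turning a symmetric cycle into a loss.

\textbf{Transport driven by noise.}
State-dependent noise can drive a current through a periodic potential \citep{buttiker}.
In SGD it causes drift along manifolds of minimizers \citep{li}, and \citet{damian} give a numerical example in which it causes cycling.
Section~\ref{sec:small} uses the same mechanism, with fast noisy coordinates pushing slow ones.

\section{Outrunning Free Diffusion at Constant Loss Requires Negative Curvature}
\label{sec:envelope}

We begin with the noise.

\begin{assumption}[Unbiased Batches]
\label{as:noise}
The conditional mean of $\hat g_k$, given the iterates up to $\theta_k$, is $\nabla\Ls(\theta_k)$. The expectations $\E\|\theta_k\|^2$ and $\E|\Ls(\theta_k)|$ are finite.
\end{assumption}

The noise may be non-Gaussian, anisotropic, and state dependent, and the batch size is arbitrary.
In place of a quadratic approximation we use a one-sided condition on the loss.

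\begin{assumption}[Curvature Floor]
\label{as:curv}
For a given $\eps\ge0$, the function $\Ls+\frac\eps2\|\cdot\|^2$ is convex.
\end{assumption}

For a twice differentiable loss, this says that no Hessian eigenvalue lies below $-\eps$.
The upper bounds also need a quantitative form of the observations that the speed is steady and the loss has converged.

\begin{assumption}[Plateau]
\label{as:plateau}
There are $s,\ell\ge0$ such that $\E\|\delta_k\|^2\le s$ and $\E\Ls(\theta_k)\ge\E\Ls(\theta_0)-\ell$ for $1\le k\le T$.
\end{assumption}

A stationary run satisfies this for all $T$, with $s=M_1$ and $\ell=0$.
Throughout we write
\begin{equation}
a=\eta\eps,\qquad \D M_k=M_{k+1}-(1+\beta+a)M_k+\beta M_{k-1}.
\end{equation}
Define $G$ by $G_0=0$, $G_1=1$, and $\D G_k=1+\beta$ for $k\ge1$.

\begin{theorem}[Envelope]
\label{thm:envelope}
Under assumptions~\ref{as:noise}--\ref{as:plateau}, we have $\D M_k\le(1+\beta)s+2\eta\ell$ for $1\le k<T$, and
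\[
M_k\le\Big(s+\frac{2\eta\ell}{1+\beta}\Big)G_k\qquad(0\le k\le T).
\]
\end{theorem}

The short proof is in appendix~\ref{app:envelope}.
For a convex loss the envelope is
\begin{equation}
\label{eq:free}
G^{\mathrm{free}}_k=\sum_{i,j=1}^k\beta^{|i-j|}=\frac{1+\beta}{1-\beta}\,k-\frac{2\beta(1-\beta^k)}{(1-\beta)^2},
\end{equation}
which is the displacement of a free particle with momentum $\beta$ and unit speed.
For example, a stationary run with $\beta=0.9$ on a convex loss has $\E\|\Delta_k\|^2\le19k\,\E\|\delta_k\|^2$, whatever probability currents it carries.

\section{One Inequality Determines the Attainable Monotone Curves}
\label{sec:curves}

A stationary displacement curve also obeys a geometric constraint.
A sequence $M$ on $\Z$ is a \emph{variogram} if there are points $x_k$ in a Hilbert space with $\|x_j-x_k\|^2=M_{j-k}$ \citep{vonneumann}. Variograms on $\R$ are defined in the same way.
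For fixed $\eta,\beta,\eps$, we call $M$ \emph{attainable} if it is a pointwise limit of displacement curves of stationary runs satisfying assumptions~\ref{as:noise} and~\ref{as:curv}.
The dimension, loss, and noise may vary along the limit.

\begin{theorem}[Attainable Curves]
\label{thm:curves}
Let $M$ be an even sequence with $M_{k+1}\ge M_{k-1}$ for all $k\ge1$, for instance one that is nondecreasing on $k\ge0$.
Then $M$ is attainable if and only if it is a variogram and
\begin{equation}
\label{eq:condition}
\D M_k\le(1+\beta)M_1\qquad\text{for all }k\ge1 .
\end{equation}
The losses can be chosen coercive, with Lipschitz gradients.
\end{theorem}

Thus the inequality in Theorem~\ref{thm:envelope} is the only restriction that the gradient structure places on a monotone curve.
Appendix~\ref{app:curves} proves this by bending the points $x_k$ into a long cycle and fitting a loss to the cycle.

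\section{Ballistic Transport Has an Exact Speed Limit}
\label{sec:speed}

When $\eps>0$ the envelope $G$ grows exponentially, whereas a variogram grows at most quadratically.
The fastest possible transport therefore depends on how the two conditions in Theorem~\ref{thm:curves} interact.
For an integer $n\ge1$, set
\begin{equation}
\label{eq:R}
R_n=\frac{3\,[(1+\beta)n+1-\beta]}{6n+(1-\beta)(n-1)(n-2)} .
\end{equation}

\begin{theorem}[Speed Limit]
\label{thm:speed}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\eta\eps\le2(1-\beta)/n$, then under assumptions~\ref{as:noise}--\ref{as:plateau},
\[
\E\|\Delta_T\|^2\le(T+n)\Big(R_n\,sT+\frac{2(\beta s+\eta\ell)}{1-\beta}\Big).
\]
\item[(ii)] If $\eta\eps=2(1-\beta)/n$, there is an attainable curve $M^*$ with $M^*_k=G_k$ for $0\le k\le n+1$ and $M^*_k\ge R_nk^2$ for all $k$. Consequently
\[
\lim_{T\to\infty}\ \sup\ \frac{\E\|\Delta_T\|^2}{T^2\,\E\|\delta_1\|^2}=R_n ,
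\]
where the supremum is over stationary runs in all dimensions that satisfy assumptions~\ref{as:noise} and~\ref{as:curv} and have $M_1>0$.
\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:speed}.
For the upper bound, we average the steps over a parabolic window of length $n$ and write the mean square of this average as a positive combination of the quantities bounded in Theorem~\ref{thm:envelope}.
The extremal curve belongs to a helix, that is, a uniform drift combined with finitely many rotations.

\textbf{Reading the constant.}
Suppose $n=2(1-\beta)/(\eta\eps)$ is an integer.
Without momentum,
\[
R_n=\frac{3\eta\eps}{2(1+\eta\eps)} .
\]
With momentum, $R_n=(1+O(1/n))\cdot3/(3+4\zeta^2)$, where $\zeta=(1-\beta)/\sqrt{2\eta(1+\beta)\eps}$.
This is the damping ratio of \citet{kunin}, evaluated at the magnitude of the most \emph{negative} curvature allowed.
For their default values $\eta=10^{-4}$ and $\beta=0.9$, an illustrative $\eps=1$ gives $R_n\approx0.028$.
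If $2(1-\beta)/(\eta\eps)$ lies between $n$ and $n+1$, then monotonicity in $\eps$ places the optimal constant between $R_{n+1}$ and $R_n$.
So for fixed $\beta$ it is asymptotic to
\begin{equation}
\label{eq:asymptotic}
\frac32\,\frac{1+\beta}{(1-\beta)^2}\,\eta\eps\qquad\text{as }\eta\eps\to0 .
\end{equation}

\section{Gradient Noise Reaches the Limit at Small Learning Rates}
\label{sec:small}

The runs constructed for Theorem~\ref{thm:curves} are deterministic, and they keep moving because the learning rate is large for the sharpness of the loss.
One might expect much stronger restrictions when the learning rate is far below the stability threshold of the full-batch method.
We now show that gradient noise recovers the whole range of behavior.

Measure time by $t=\eta k/(1-\beta)$.
Rescaling $\theta$ by a constant, and $\Ls$ by its square, preserves both equation~\eqref{eq:sgd} and the curvature.
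We use this freedom to make $(1+\beta)M_1\approx\eta$, so that free diffusion becomes the line $F(t)=t$.

\begin{theorem}[Small Learning Rates]
\label{thm:small}
Fix $\beta\in[0,1)$ and $\eps\ge0$.
Let $F$ be continuous and even on $\R$, and nondecreasing on $[0,\infty)$.
The following are equivalent.
\begin{enumerate}
\item[(a)] $F$ is a locally Lipschitz variogram with $F'\le1+\eps F$ almost everywhere on $(0,\infty)$.
\item[(b)] For all $\gamma,t_{\max}>0$ there is a $\Gamma$ with the following property. For every sufficiently small $\eta$ there is a stationary run satisfying assumptions~\ref{as:noise} and~\ref{as:curv}, on a loss with $\Gamma$-Lipschitz gradient, such that
\[
\Big|\frac{(1+\beta)M_1}{\eta}-1\Big|\le\gamma,\qquad
\Big|M_k-F\Big(\frac{\eta k}{1-\beta}\Big)\Big|\le\gamma\quad\text{for }0\le\frac{\eta k}{1-\beta}\le t_{\max}.
\]
\end{enumerate}
In (b), the loss can be taken to be a coercive average of two sample losses in dimension $O(1/\eta)$, with one sample drawn independently and uniformly at each step.
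\end{theorem}

The loss depends on $\eta$ but $\Gamma$ does not, so $\eta\Gamma\to0$.
In the construction (appendix~\ref{app:small}), the noise excites a different stiff coordinate at each step.
The pattern of excited coordinates records the current position along a slow orbit, and this lets the loss push forward at every point of the orbit.

\begin{corollary}[The Constant $3/2$]
\label{cor:small}
Fix $\beta\in[0,1)$ and $\eps>0$. Some $F^*$ satisfying the conditions of Theorem~\ref{thm:small} has $F^*(t)\ge\frac32\eps t^2$ for all $t$.
Every $F$ satisfying them has $\limsup_{t\to\infty}F(t)/t^2\le\frac32\eps$.
\end{corollary}

In the original units this is the constant~\eqref{eq:asymptotic}.

\section{Understanding Exponents Larger Than One}
\label{sec:exponent}

\textbf{Quadratic losses.}
\citet{kunin} suggest that overdamped modes produce super-diffusion through lasting velocity correlations.
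At stationarity this effect is confined to the time scale of the momentum.

\begin{proposition}
\label{prop:quadratic}
Consider a stationary run satisfying assumption~\ref{as:noise} on a quadratic loss whose Hessian $H$ obeys $0\preceq\eta H\preceq(1-\sqrt\beta)^2I$.
Then $M_k/G^{\mathrm{free}}_k$ is nonincreasing for $k\ge1$.
\end{proposition}

The condition on $H$ says that no mode is underdamped, and the proof is in appendix~\ref{app:envelope}.
The log-log slope of $M$ between two lags is thus at most that of equation~\eqref{eq:free}, which approaches one for lags much larger than $1/(1-\beta)$.

\textbf{Convex losses.}
A general convex loss allows any exponent $c\in(1,2]$ over an arbitrarily long window, but only underneath the free line.
Indeed, $F(t)=(t_0^c+|t|^c)^{1/c}-t_0$ is a Bernstein function of the variogram $|t|^c$, and hence a variogram.
It has $F'\le1$, so Theorem~\ref{thm:small} applies with $\eps=0$, and it grows like $t^c$ for $t\ll t_0$.
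A fitted exponent alone is therefore not evidence of nonconvexity. The amplitude of the fit must be compared with the local displacement.

\textbf{Nonconvex losses.}
Condition (a) bounds the local exponent by $tF'/F\le t/F+\eps t$.
Consider the pure power law $F(t)=t_\times|t/t_\times|^c$ with $1<c\le2$, which crosses the free line at $t_\times$.
It is a variogram, and it violates (a) when $\eps=0$.
When $\eps>0$, the function $F'-\eps F$ is largest at $t=(c-1)/\eps$, where it equals $((c-1)/(\eps t_\times))^{c-1}$.
So this law occurs, in the sense of Theorem~\ref{thm:small}, if and only if
\begin{equation}
c\le1+\eps\,t_\times .
\end{equation}

\section{Discussion}

\textbf{Significance.}
The results relate three quantities that are cheap to record (the loss, the local displacement, and the global displacement) to the most negative curvature, which is expensive to compute.
With unbiased batches, a run whose mean squared displacement exceeds the convex envelope has met negative curvature, and Theorems~\ref{thm:envelope} and~\ref{thm:speed} give a lower bound on how much.
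By Theorem~\ref{thm:curves}, no inference from a monotone stationary curve that is stable under pointwise limits can force more negative curvature than inequality~\eqref{eq:condition} does.

\textbf{Originality.}
The identity behind Theorem~\ref{thm:envelope} is elementary, and the interpolation of cycles is due to the authors cited in section~\ref{sec:related}.
To our knowledge, the characterization of displacement curves, the constant $R_n$ with its extremal helix, and their realization by noise at bounded sharpness are new.

\textbf{Limitations.}
Assumption~\ref{as:noise} excludes sampling without replacement.
Assumption~\ref{as:curv} can fail at the kinks of ReLU networks, although the upper bounds use it only in expectation between pairs of iterates.
Our examples are designed losses in high dimension, and we make no claim that real networks approach the limit or that the constructed runs attract nearby ones.
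In Theorem~\ref{thm:small} the sharpness of the training loss is bounded uniformly in $\eta$, but no such bound is claimed for the two sample losses.
We leave open the characterization of non-monotone curves, the optimal constant in a fixed dimension, and its exact value between consecutive integers $n$.

\appendix

\section{The Displacement Inequality}
\label{app:envelope}

For any sequence $\theta_k$ and any point $z$, expanding the squares gives
\begin{multline}
\label{eq:identity}
\|\theta_{k+1}-z\|^2-(1+\beta)\|\theta_k-z\|^2+\beta\|\theta_{k-1}-z\|^2\\
=\|\delta_{k+1}\|^2+\beta\|\delta_k\|^2+2\langle\delta_{k+1}-\beta\delta_k,\theta_k-z\rangle .
\end{multline}
If $z=\theta_j$ with $j\le k$, then equation~\eqref{eq:sgd} and assumptions~\ref{as:noise} and~\ref{as:curv} give
\begin{align}
2\E\langle\delta_{k+1}-\beta\delta_k,\theta_k-z\rangle&=2\eta\,\E\langle\nabla\Ls(\theta_k),z-\theta_k\rangle\notag\\
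&\le2\eta\,\E[\Ls(z)-\Ls(\theta_k)]+a\,\E\|\theta_k-z\|^2 .\label{eq:weak}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Taking $z=\theta_0$ proves the first claim.
The difference $e_k=(s+\frac{2\eta\ell}{1+\beta})G_k-M_k$ then satisfies $e_0=0$, $e_1\ge0$, and $e_{k+1}-e_k\ge\beta(e_k-e_{k-1})+ae_k$.
By induction it is nonnegative and nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quadratic}]
The curve $M$ is a sum over eigenvectors of $H$, so we may assume that $H=\rho$ is a scalar.
Then~\eqref{eq:weak} is an equality with $a=-\eta\rho$, and $\D M_k=(1+\beta)M_1$ for all $k\ge0$.
The increments $d_k=M_{k+1}-M_k$ therefore satisfy
\[
d_{k+1}=(1+\beta-\eta\rho)d_k-\beta d_{k-1}\quad(k\ge0),\qquad d_{-1}=-d_0 .
\]
Both characteristic roots are real and nonnegative, so the solution with $r_{-1}=0$, $r_0=1$ is nonnegative, and $d_k=d_0(r_k+\beta r_{k-1})\ge0$ for $k\ge0$.
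The increments $e_k$ of $G^{\mathrm{free}}$ are positive for $k\ge0$ and satisfy the same equations with $\rho=0$.
Thus $w_k=d_{k+1}e_k-d_ke_{k+1}$ obeys $w_{-1}=0$ and $w_k=\beta w_{k-1}-\eta\rho\,d_ke_k\le0$.
So $d_k/e_k$ is nonincreasing, and hence so is the ratio of the partial sums.
\end{proof}

\section{Building a Loss from a Displacement Curve}
\label{app:curves}

We use the following classical facts \citep[chapter 3]{berg}.
An even function $M$ with $M(0)=0$ is a variogram if and only if $\sum_{i,j}w_iw_jM(t_i-t_j)\le0$ whenever $\sum_iw_i=0$.
Variograms thus form a convex cone that is closed under pointwise limits.
The cone contains $|t|^c$ for $0<c\le2$, and $C(0)-C$ for every real positive definite $C$.
If $M$ is a variogram, then $e^{-\vartheta M}$ is positive definite for $\vartheta>0$, and every Bernstein function vanishing at zero maps $M$ to a variogram.

\subsection{Interpolation}

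The next lemma is the smooth convex interpolation theorem \citep{taylor,azagra}, shifted by a quadratic.
We include a proof because we need infinite families and coercivity.

\begin{lemma}
\label{lem:interp}
Let $(z_i,g_i,L_i)$ be a bounded family in $\R^m\times\R^m\times\R$, and let $\Gamma>\eps$. Suppose that for all $i,j$,
\begin{equation}
\label{eq:interp}
L_j-L_i-\langle g_i,z_j-z_i\rangle+\frac\eps2\|z_j-z_i\|^2\ge\frac{\|g_j-g_i+\eps(z_j-z_i)\|^2}{2\Gamma}.
\end{equation}
Then there is a coercive $\Ls$ satisfying assumption~\ref{as:curv}, with $\Gamma$-Lipschitz gradient, such that $\Ls(z_i)=L_i$ and $\nabla\Ls(z_i)=g_i$.
\end{lemma}

\begin{proof}
Put $p_i=g_i+\eps z_i$, $f_i=L_i+\frac\eps2\|z_i\|^2$, and
\[
h(p)=\sup_j\Big\{\langle z_j,p\rangle-f_j+\frac{\|p-p_j\|^2}{2\Gamma}\Big\}.
\]
This function is finite and $1/\Gamma$-strongly convex.
By~\eqref{eq:interp}, the supremum at $p_i$ is attained at $j=i$, so $z_i\in\partial h(p_i)$.
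The conjugate $h^*$ is therefore convex with $\Gamma$-Lipschitz gradient, $h^*(z_i)=f_i$, and $\nabla h^*(z_i)=p_i$.
Take $\Ls=h^*-\frac\eps2\|\cdot\|^2$, whose curvature lies between $-\eps$ and $\Gamma-\eps$.
For some $C$ we have $h(p)\le\|p\|^2/(2\Gamma)+C\|p\|+C$. Hence $h^*(z)\ge\frac\Gamma2(\|z\|-C)_+^2-C$, and $\Ls$ is coercive.
\end{proof}

Suppose now that $\|x_j-x_k\|^2=X_{j-k}$.
The gradients that make $x_j$ a solution of equation~\eqref{eq:sgd} are
\begin{equation}
\label{eq:forces}
g_j=\eta^{-1}\big[(1+\beta)x_j-x_{j+1}-\beta x_{j-1}\big].
\end{equation}
Since $2\langle x_{j\pm1}-x_j,x_{j+k}-x_j\rangle=X_1+X_k-X_{k\mp1}$ and $\D X_0=(1+\beta)X_1$, we have for every $k\in\Z$
\begin{equation}
\label{eq:slack}
-\langle g_j,x_{j+k}-x_j\rangle+\frac\eps2X_k=\frac{\D X_0-\D X_{-k}}{2\eta}.
\end{equation}

\subsection{Closing the Curve into a Cycle}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
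A stationary curve is a variogram, as one sees by viewing the $\theta_k$ as points of $L^2$, and it satisfies~\eqref{eq:condition} by Theorem~\ref{thm:envelope}.
Both properties pass to limits.

For the converse, note that every even sequence satisfies
\begin{equation}
\label{eq:reflect}
\D M_{-k}=\D M_k-(1-\beta)(M_{k+1}-M_{k-1}).
\end{equation}
The hypotheses thus give $\D M_k\le\D M_0$ for all $k\in\Z$.
The variogram $|k|$ has the same property. After adding a small multiple of it, we may assume that $M$ grows at least linearly.

Let $\chi(u)=(1-e^{-\vartheta u})/\vartheta$, which tends to $u$ as $\vartheta\to0$.
Concavity gives $\chi(u')-\chi(u)\le\chi'(u)(u'-u)$ and $\chi(u)\ge u\chi'(u)$. Hence
\[
\D\chi(M)_k\le\chi'(M_k)\,\D M_k\le(1+\beta)M_1\qquad(k\in\Z),
\]
while $\D\chi(M)_0\to(1+\beta)M_1$ as $\vartheta\to0$.
The sequence $C_k=e^{-\vartheta M_k}/\vartheta$ is positive definite and decays exponentially.
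Its periodization with period $P$ is also positive definite, because its Fourier coefficients are samples of the nonnegative Fourier series of $C$, up to a positive factor.
So for $\gamma>0$,
\[
X_k=\sum_{l\in\Z}(C_{lP}-C_{k+lP})+\gamma\,\mathbf 1\{k\notin P\Z\}
\]
is a $P$-periodic variogram.
As $P\to\infty$, the sum differs from $\chi(M_k)$ by $o(1)$, uniformly over $|k|\le P/2+1$.
The last term adds $(1+\beta)\gamma$ to $\D X_0$, and adds a nonpositive amount to $\D X_k$ for $k\notin P\Z$.
Choose $\gamma$ small, then $\vartheta$ small, then $P$ large.
Then $X$ is as close to $M$ as we wish on any finite window, and $\D X_k<\D X_0$ for all $k\notin P\Z$.

Realize $X$ by a $P$-periodic sequence $x_j$ in $\R^P$, and consider the data $(x_j,g_j,0)$ with $g_j$ from equation~\eqref{eq:forces}.
By equation~\eqref{eq:slack}, the left side of~\eqref{eq:interp} is positive for each of the finitely many distinct pairs.
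Lemma~\ref{lem:interp} therefore applies with $\Gamma$ large.
The full-batch run on the resulting loss, started at a uniformly random phase of the cycle, is stationary and has displacement curve $X$.
\end{proof}

\section{Deriving the Speed Limit}
\label{app:speed}

Increasing $\eps$ if necessary, we assume throughout this appendix that $a=2(1-\beta)/n$.
Write $D(z)=z-(1+\beta+a)+\beta/z$ and $\bar D(z)=D(1/z)$.

\subsection{A Parabolic Window}

For $0\le i<n$ and $0\le u\le n$, with $j=n-u$, define
\[
\varphi_i=1+\frac{(1-\beta)\,i(n-1-i)}{n},\qquad
f_u=j+\frac{(1-\beta)\,j(j-1)(3n-2j-2)}{6n}.
\]
Let $\Phi=\sum_i\varphi_i=n+(1-\beta)(n-1)(n-2)/6$, and let $W(z)=\sum_iW_iz^i=(z-1)\sum_i\varphi_iz^i$.

\begin{lemma}
\label{lem:window}
Every even sequence $S$ with $S_0=0$ satisfies
\begin{equation}
\label{eq:certificate}
-\frac12\sum_{i,i'}W_iW_{i'}S_{i-i'}=f_0S_1+\sum_{u=1}^{n-1}f_u\,\D S_u .
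\end{equation}
Moreover $f_u\ge0$, and
\[
f_0+(1+\beta)\sum_{u=1}^{n-1}f_u=R_n\Phi^2,\qquad \sum_{u=1}^{n-1}uf_u\le\frac{\Phi^2}{1-\beta}.
\]
\end{lemma}

\begin{proof}
The polynomial $z^{n+1}D-z\bar D$ vanishes at $z=1$, and its derivative there is $2(1-\beta)-na=0$.
Reversing its coefficients changes its sign, so this zero has odd order, which is then at least three.
The quotient by $(z-1)^3$ has degree $n-1$, and its coefficients are the first $n$ Taylor coefficients of $z\bar D/(1-z)^3$.
These are $1+(1-\beta)i-ai(i+1)/2=\varphi_i$. Thus
\[
W(z)=\frac{z^nD-\bar D}{z-2+z^{-1}},\qquad
W(z)W(1/z)=\frac{2D\bar D-z^nD^2-z^{-n}\bar D^2}{(z-2+z^{-1})^2}.
\]
Expand in $|z|>1$, using $(z-2+z^{-1})^{-2}=\sum_{j\ge2}\binom{j+1}{3}z^{-j}$.
The coefficient of $z^u$ in $z^nD/(z-2+z^{-1})^2$ vanishes for $u\ge n$, and for $0\le u<n$ it is
\[
\binom{j+2}{3}-(1+\beta+a)\binom{j+1}{3}+\beta\binom j3=j+(1-\beta)\binom j2-a\binom{j+1}3=f_u .
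\]
Set $f_u=0$ for $u>n$.
Only the term $z^nD^2$ contributes positive powers to $W(z)W(1/z)$.
So for $u\ge1$, the coefficient of $z^u$ in $-W(z)W(1/z)$ is $f_{u-1}-(1+\beta+a)f_u+\beta f_{u+1}$.
Multiplying by $S_u$ and summing over $u\ge1$ gives~\eqref{eq:certificate}.

We have $f_0=\Phi$, and $f_u\ge0$ for $u\ge1$ because then $3n-2j-2\ge n$.
Summing the binomial form gives
\[
\sum_{u=1}^{n-1}f_u=\binom n2+(1-\beta)\binom n3-a\binom{n+1}4=\frac{(n-1)\Phi}2 .
\]
Hence $f_0+(1+\beta)\sum_{u\ge1} f_u=\frac12\Phi[(1+\beta)n+1-\beta]=R_n\Phi^2$.

Finally take $S_u=u^2$, for which $\D S_u=1+\beta+au(n-u)$.
Equation~\eqref{eq:certificate} becomes $\Phi^2=R_n\Phi^2+a\sum_u(n-u)uf_u$.
The function $q(j)=(j-1)(3n-2j-2)$ satisfies $q(j)-q(n-j)=n(2j-n)$, so $uf_u\ge(n-u)f_{n-u}$ for $u\le n/2$.
Pairing $u$ with $n-u$ gives $\sum_u(n-u)uf_u\ge\frac n2\sum_uuf_u$, and therefore $\Phi^2\ge(1-\beta)\sum_uuf_u$.
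\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}(i)]
Freeze the run outside $[0,T]$, by redefining $\theta_j=\theta_0$ for $j<0$ and $\theta_j=\theta_T$ for $j>T$.
Put $S_u=\sum_{j\in\Z}\E\|\theta_j-\theta_{j-u}\|^2$, so that $S_1\le sT$.
For $u\ge1$, apply equation~\eqref{eq:identity} at index $j$ with $z=\theta_{j-u}$, take expectations, and sum over $j$.
The inner product vanishes for $j\le0$ and for $j>T$.
At $j=T$ it contributes at most $2\beta us$, by the Cauchy--Schwarz inequality.
For $0<j<T$ we use~\eqref{eq:weak}, and the losses telescope to at most $u$ terms of the form $\E[\Ls(\theta_0)-\Ls(\theta_i)]$. Thus
\[
\D S_u\le(1+\beta)S_1+2u(\beta s+\eta\ell).
\]
Let $V_j=\sum_i\varphi_i\delta_{j+i+1}=\sum_iW_i\theta_{j+i}$.
Since $\sum_iW_i=0$, the left side of~\eqref{eq:certificate} equals $\sum_j\E\|V_j\|^2$. Lemma~\ref{lem:window} then gives
\[
\sum_j\E\|V_j\|^2\le\Phi^2\Big(R_nsT+\frac{2(\beta s+\eta\ell)}{1-\beta}\Big).
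\]
Now $\sum_jV_j=\Phi\Delta_T$, and $V_j=0$ unless $-n<j<T$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The Extremal Helix}

\begin{proof}[Proof of Theorem~\ref{thm:speed}(ii)]
For $n=1$, take $M^*_k=k^2$ and apply Theorem~\ref{thm:curves}.
For $n\ge2$, define an even sequence $M=M^*$ recursively by $M_0=0$, $M_1=1$, and
\begin{equation}
\label{eq:extremal}
\D M_k=1+\beta\quad(0\le k<n),\qquad \D M_{n+k}=\D M_k-(1-\beta)N_k\quad(k\ge0),
\end{equation}
where $N_k=M_{k+1}-M_{k-1}$.
Since $N_0=0$, we have $M_k=G_k$ for $0\le k\le n+1$.
We will show that $M$ is a variogram, that $M_k\ge R_nk^2$, and that $N_k\ge0$ for $k\ge0$.
Then~\eqref{eq:extremal} implies~\eqref{eq:condition}, so $M$ is attainable by Theorem~\ref{thm:curves}.
The value of the limit follows from this and part (i).

\textbf{Generating function.}
For $z$ near zero, put
\[
p=\frac{1-z}{1+z},\qquad Q=\frac{1+z^n}{1-z^n},\qquad b=\frac{1-\beta}{1+\beta+a/2}.
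\]
Let $N(z)=\sum_{k\ge0}N_kz^k$ and $U(z)=\sum_{k\ge0}\D M_kz^k$.
Expressing both through $\sum_{k\ge0}M_kz^k$ gives
\[
U=\beta+(N+1)\frac{z\bar D}{1-z^2}=\beta+\frac{N+1}{2}\Big[1-\beta+\Big(1+\beta+\frac a2\Big)p-\frac a{2p}\Big].
\]
Equation~\eqref{eq:extremal} gives $2U=(1+\beta)(1+1/p)-(1-\beta)(Q-1)N$.
Eliminating $U$, we obtain
\begin{equation}
\label{eq:generating}
N(z)=\frac{1/p-p}{Z(z)}=\frac{4z}{(1-z^2)Z(z)},\qquad Z=p+b\Big(Q-\frac1{np}\Big).
\end{equation}

\textbf{Spectral measure.}
By partial fractions,
\[
Q-\frac1{np}=\frac1n\sum_{w^n=1,\ w\ne1}\frac{w+z}{w-z}.
\]
So $Z$ is a real rational function with positive real part in the unit disc, and it is purely imaginary on the unit circle away from its poles.
The same holds for $1/Z$, whose Herglotz representation therefore reads
\[
\frac1{Z(z)}=\int\frac{1-z^2}{1-2z\cos\omega+z^2}\,d\nu(\omega).
\]
Here $\nu$ is a symmetric positive measure carried by the finitely many $\omega\in(-\pi,\pi)$ with $Z(e^{i\omega})=0$.
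There is no atom at $\pi$, because $Z$ has a pole at $-1$.
The total mass is $1/Z(0)\le1$.
Writing $z=e^{-2v}$, so that $p=\tanh v$ and $Q=\coth nv$, we find
\begin{equation}
\label{eq:atom}
\nu(\{0\})=\lim_{z\to1}\frac pZ=\Big(1+\frac{b(n^2-1)}{3n}\Big)^{-1}=R_n .
\end{equation}
On $(-1,1)$ we have $Z\ge p>0$. Letting $z\to-1$ in $p/Z$ gives $\mu:=\int\cos^{-2}(\omega/2)\,d\nu\le1$.
Equation~\eqref{eq:generating} now yields
\begin{equation}
\label{eq:spectral}
N_k=4\int\frac{\sin k\omega}{\sin\omega}\,d\nu,\qquad
M_k=4\int\frac{\sin^2(k\omega/2)}{\sin^2\omega}\,d\nu+(1-\mu)\sin^2\frac{k\pi}2 ,
\end{equation}
with the integrands extended continuously to $\omega=0$.
The second formula holds because its right side has the required values at $k=0,1$ and the required differences $N_k$.
Each term in it is a variogram, and the atom at zero contributes $R_nk^2$.
Thus $M$ is a variogram and $M_k\ge R_nk^2$.

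\textbf{The first $n$ differences.}
Replacing $Q$ by $1$ in~\eqref{eq:generating} does not change the coefficients up to $z^n$.
Let $p_+>0>p_-$ be the roots of $p^2+bp-b/n$.
Then $\lambda_\pm=(1+p_\pm)/(1-p_\pm)$ are the roots of $zD(z)$, they satisfy $0\le\lambda_-<1<\lambda_+$, and partial fractions give
\[
N_k=\frac{2(\lambda_+^k-\lambda_-^k)}{p_+-p_-}\qquad(0\le k\le n).
\]
In particular $0\le N_k\le N_n$ on this range. We claim that
\begin{equation}
\label{eq:claim}
N_n\le\tfrac{16}3\,nR_n .
\end{equation}
The polynomial $zD(z)$ equals $4\beta/n^2\ge0$ at $z=1+2/n$.
Hence $\lambda_+\le1+2/n$ and $p_+\le1/(n+1)\le1/3$.
Put $x=np_+\in(0,1)$.
The quadratic equation and equation~\eqref{eq:atom} give
\[
bn=\frac{x^2}{1-x},\qquad n(p_+-p_-)=\frac{x(2-x)}{1-x},\qquad \frac1{R_n}\le1+\frac{bn}3=\frac{3-3x+x^2}{3(1-x)} .
\]
If $x\le1/2$, then $R_n\ge6/7$, and the claim follows from the bound $N_n\le4n$ given by~\eqref{eq:spectral}.
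Otherwise put $y=1-x<1/2$.
Convexity of $\log\frac{1+p}{1-p}$ on $[0,1/3]$ gives $\lambda_+^n\le8^x$, so
\[
\frac{N_n}{nR_n}\le\frac{16}3\cdot\frac{1+y+y^2}{8^y(1-y^2)} .
\]
The last fraction is at most one, because $8^y(1-y^2)\ge(1+2y+2y^2)(1-y^2)\ge1+y+y^2$ on $[0,1/2]$.
This proves~\eqref{eq:claim}.

\textbf{All later differences.}
At an atom $\omega\in(0,\pi)$ of $\nu$, the equation $Z(e^{i\omega})=0$ reads
\[
\cot\frac{n\omega}2=\frac1b\tan\frac\omega2+\frac1n\cot\frac\omega2>0 .
\]
Hence $\sin n\omega/\sin\omega$ is positive on the support of $\nu$.
Keep the atom at zero and use $\cos k\omega\ge-1$ at the others. With~\eqref{eq:claim} this gives
\[
N_{k+n}-N_{k-n}=8\int\cos(k\omega)\,\frac{\sin n\omega}{\sin\omega}\,d\nu\ \ge\ 16nR_n-2N_n\ \ge\ N_n .
\]
For $0\le k\le n$ we have $N_{k-n}=-N_{n-k}\ge-N_n$, so $N$ is nonnegative on $[0,2n]$.
The same inequality then gives $N_k\ge0$ for all $k\ge0$ by induction.
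\end{proof}

\section{Driving the Orbit with Gradient Noise}
\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Assume (b). Then $F$ is a locally uniform limit of rescaled stationary curves, and so it is a variogram.
Summing~\eqref{eq:condition} over $j<i\le k$ gives
\[
(M_{k+1}-\beta M_k)-(M_{j+1}-\beta M_j)\le(k-j)(1+\beta)M_1+\eta\eps\sum_{j<i\le k}M_i .
\]
In the limit this becomes $0\le F(t)-F(t')\le\int_{t'}^t(1+\eps F)$ for $0\le t'\le t$, which proves (a).

Now assume (a). We choose, in order, a smooth profile, a stiffness $\Lambda$, and finally $\eta$.

\textbf{A periodic profile.}
We claim that $F$ can be approximated uniformly on $[0,t_{\max}]$ by finite sums $\tilde F(t)=\sum_lc_l(1-\cos(2\pi lt/\Pi))$, with $c_l\ge0$, each of which satisfies
\begin{equation}
\label{eq:profile}
|\tilde F'|\le1-\kappa+\eps\tilde F\quad\text{on }\R,\qquad\text{for some }\kappa\in(0,1/2).
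\end{equation}
Take $\vartheta$ small and $\chi$ as in appendix~\ref{app:curves}.
The inequality $|F'|\le1+\eps F$ passes to $F_1=(1-\vartheta)F+\vartheta|t|$, and then to $\chi(F_1)=C(0)-C$, where $C=e^{-\vartheta F_1}/\vartheta$.
The function $C$ is continuous, positive definite, and exponentially decaying.
Let $C_1$ be its convolution with a narrow Gaussian.
Then $C_1$ is smooth and positive definite, and both $C_1$ and $C_1'$ decay exponentially.
The variogram $C_1(0)-C_1$ satisfies the inequality up to the small error $\eps(C(0)-C_1(0))$.
Periodize $C_1$ with a large period $\Pi$, and truncate its Fourier series, whose coefficients are nonnegative.
Both operations change it arbitrarily little in $C^1[-\Pi/2,\Pi/2]$.
For any small $\kappa$ we thus obtain an approximation $F_2$ of the required form with $|F_2'|\le1+\kappa+\eps F_2$.
Then $\tilde F=(1-2\kappa)F_2$ satisfies~\eqref{eq:profile}.

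\textbf{Slow coordinates.}
Let $x(t)=(\sqrt{c_l/2}\,e^{2\pi ilt/\Pi})_l$, viewed as a real vector, so that $\|x(t)-x(t')\|^2=\tilde F(t-t')$.
Put $P=\lceil(1-\beta)\Pi/\eta\rceil$ and $\tau=\Pi/P=\eta/(1-\beta)+O(\eta^2)$.
Let $x_j=x(\tau j)$ and $X_k=\tilde F(\tau k)$, and define $g_j$ by equation~\eqref{eq:forces}.
As $\eta\to0$, Taylor's theorem gives
\begin{align*}
\eta^{-1}\big[\tilde F(t+\tau)-(1+\beta+a)\tilde F(t)+\beta\tilde F(t-\tau)\big]&\to\tilde F'(t)-\eps\tilde F(t),\\
\eta^{-1}\big[(1+\beta)x(t)-x(t+\tau)-\beta x(t-\tau)\big]&\to-x'(t),
\end{align*}
uniformly together with first derivatives.
The first limit vanishes at $t=0$.
So there is a $C_0\ge1$ such that, for small $\eta$ and all $j,k$,
\begin{align}
\eta^{-1}(\D X_k-\D X_0)&\le\min\{1-\kappa/2,\ C_0\tau|k|\},\label{eq:deficit}\\
\|g_{j+k}-g_j+\eps(x_{j+k}-x_j)\|^2&\le C_0\min\{1,\tau|k|\}.\label{eq:slowgrad}
\end{align}

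\textbf{Fast coordinates.}
Let $r_{-1}=0$, $r_0=1$, and $r_{i+1}=(1+\beta-\eta\Lambda)r_i-\beta r_{i-1}$.
For small $\eta$ the characteristic roots are $\rho=1-\Lambda\tau+O(\eta^2)$ and $\beta/\rho$, and $r_i=\rho^i\sum_{l=0}^i(\beta/\rho^2)^l$.
With $K=2/(1-\beta)$, and $\eta$ small depending on $\Lambda$, we thus have
\[
\rho^i\le r_i\le K\rho^i,\qquad \rho\le e^{-\Lambda\tau/2}.
\]
Let $e_j$, indexed modulo $P$, be the standard basis of $\R^P$, and let $\xi_k$ be independent uniform signs. Define
\[
y_k=\sigma\sum_{i\ge0}r_i\,\xi_{k-i}\,e_{k-i},\qquad\text{where }\ \sigma^2\sum_{i\ge0}r_i^2=\frac1{2\Lambda}.
\]
Then $\E\|y_k\|^2=1/(2\Lambda)$ and
\begin{equation}
\label{eq:fast}
y_{k+1}-y_k=\beta(y_k-y_{k-1})-\eta\Lambda y_k+\sigma\xi_{k+1}e_{k+1}.
\end{equation}
The quantity $Y_k=\E\|y_{j+k}-y_j\|^2$ does not depend on $j$ and is at most $2/\Lambda$.
Taking the expected inner product of equation~\eqref{eq:fast} with $y_k$ gives $(1+\beta)Y_1=2\eta\Lambda\,\E\|y_k\|^2=\eta$.

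\textbf{Different phases are separated.}
Let $\mathcal Y_j$ be the compact set of values of $y_j$ over all sign sequences. It depends only on $j$ modulo $P$.
We claim that if $\Lambda$ is large and $\eta$ is then small, all $y\in\mathcal Y_j$ and $y'\in\mathcal Y_{j+k}$ with $|k|\le P/2$ satisfy
\begin{equation}
\label{eq:separation}
(1-\kappa/4)\,\Lambda\|y-y'\|^2\ge\min\{1-\kappa/2,\ C_0\tau|k|\}.
\end{equation}
By symmetry we may take $k\ge1$.
Put $\alpha=2K\rho^{P/2}\le2Ke^{-\Lambda\Pi/4}$, and take $\Lambda$ so large that $\alpha\le1/4$.
For $0\le i<P$, say that coordinate $j-i$ has \emph{age} $i$ at phase $j$.
Its value is $\sigma(\pm r_i\pm r_{i+P}\pm\cdots)$, which has magnitude between $(1-\alpha)\sigma r_i$ and $2K\sigma\rho^i$.
For each $0\le i<k$, compare $y$ and $y'$ in two coordinates:
\begin{itemize}
\item Coordinate $j+k-i$ has age $i$ in $y'$ and age at least $P/2+i$ in $y$. The difference is at least $(1-2\alpha)\sigma r_i$.
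\item Coordinate $j-i$ has age $i$ in $y$ and age $i+k$ in $y'$. The difference is at least $(1-\alpha-2K\rho^k)\sigma r_i$.
\end{itemize}
These $2k$ coordinates are distinct, so
\begin{gather*}
\Lambda\|y-y'\|^2\ge\tfrac12\big[(1-2\alpha)^2+(1-\alpha-2K\rho^k)_+^2\big]\,w_k,\\
w_k=\frac{\sum_{i<k}r_i^2}{\sum_{i\ge0}r_i^2}\ge\max\big\{K^{-2}(1-\rho^{2k}),\ 1-K^2\rho^{2k}\big\}.
\end{gather*}
The first bound on $w_k$ gives $\Lambda\|y-y'\|^2\ge c_0\min\{1,\Lambda\tau k\}$, with $c_0=1/(16K^2)$.
Set $t_1=c_0/(2C_0)$ and take $\Lambda\ge1/t_1$.
For $\tau k\le t_1$ we obtain $\Lambda\|y-y'\|^2\ge2C_0\tau k$.
For $\tau k\ge t_1$ we have $\rho^k\le e^{-\Lambda t_1/2}$, so the second bound on $w_k$ gives $\Lambda\|y-y'\|^2\ge1-\kappa/4$ once $\Lambda$ is large.
Both cases imply~\eqref{eq:separation}, and no condition on $\Lambda$ involves $\eta$.

\textbf{The loss.}
At each point $(x_j,y)$ with $y\in\mathcal Y_j$, prescribe the gradient $(g_j,\Lambda y)$ and the value $\frac\Lambda2\|y\|^2$.
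Take two such points, with phase difference $k$ chosen so that $|k|\le P/2$.
By~\eqref{eq:slack}, \eqref{eq:deficit}, and~\eqref{eq:separation}, the left side of~\eqref{eq:interp} is
\[
\frac{\Lambda+\eps}2\|y-y'\|^2-\frac{\D X_{-k}-\D X_0}{2\eta}\ \ge\ \frac{\kappa\Lambda}8\|y-y'\|^2 .
\]
By~\eqref{eq:slowgrad} and~\eqref{eq:separation}, the numerator on the right side of~\eqref{eq:interp} is at most $(2C_0\Lambda+(\Lambda+\eps)^2)\|y-y'\|^2$.
Lemma~\ref{lem:interp} therefore supplies a loss $\Ls$ with
\[
\Gamma=\frac{4\,(2C_0\Lambda+(\Lambda+\eps)^2)}{\kappa\Lambda},
\]
which does not depend on $\eta$.

\textbf{The two samples.}
By~\eqref{eq:separation}, the $P$ compact sets $\{x_j\}\times\mathcal Y_j$ are disjoint.
Choose a smooth compactly supported $\psi$ whose gradient near the $j$th set is $-(\sigma/\eta)(0,e_{j+1})$.
Take the sample losses to be $\Ls\pm\psi$, and let $\xi_{k+1}$ select the sample at step $k$.
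By equations~\eqref{eq:forces} and~\eqref{eq:fast}, the sequence $\theta_k=(x_k,y_k)$ is a run of SGD.
Shifting time by an independent uniform phase makes it stationary, with displacement curve
\[
M_k=\tilde F(\tau k)+Y_k,\qquad 0\le Y_k\le2/\Lambda,\qquad(1+\beta)M_1=\eta+O(\eta^2).
\]
Taking $\tilde F$ close to $F$, then $\Lambda$ large, then $\eta$ small proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
Condition (a) does not involve $\beta$, so we may set $\beta=0$.
Let $\eta=2/(n\eps)$, for which $R_n=3/(n+2)$ and $R_n/\eta\to\frac32\eps$.
Let $F_n$ be the piecewise linear function with $F_n(\eta k)=\eta M^*_k$.
By~\eqref{eq:condition} and~\eqref{eq:reflect}, we have $M^*_{k\pm1}-M^*_k\le1+aM^*_k$ for $k\ge0$, and hence $M^*_k\le((1+a)^k-1)/a$.
So the $F_n$ are uniformly Lipschitz on compact sets, and a subsequence converges locally uniformly to some $F^*$.
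The limit is a variogram with $(F^*)'\le1+\eps F^*$, and it is nondecreasing on $[0,\infty)$ because $M^*_{k+1}\ge M^*_{k-1}$.
The bound $M^*_k\ge R_nk^2$ becomes $F^*(t)\ge\frac32\eps t^2$.

For the second claim, apply Theorem~\ref{thm:speed}(i) to the runs in (b) at these learning rates.
Letting $n\to\infty$ and then $\gamma\to0$ gives $F(t)\le\frac32\eps t\,(t+2/\eps)$.
\end{proof}

\end{document}
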